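\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\sign}{\mathop{\rm sign}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary proof of Sokolov's theorem, in corrected form, on adaptive robust stabilization of a minimum phase SISO plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Sokolov's adaptive controller for a discrete-time minimum-phase plant with unknown coefficients, bounded disturbance, and coprime factor perturbations. His main theorem assumes that the control is cut only finitely often, and that either the perturbation gains satisfy a uniform small gain condition or the control obeys an explicit bound. It asserts that the estimates converge in finite time and bounds the steady-state output, nearly optimally in the second case. The original proof passes through an auxiliary plant and the robust performance theorems of the $\ell_1$ theory. We prove both cases at once, using only the pigeonhole principle and one scalar inequality. The printed statement needs two corrections, as we show by counterexamples. A constant must match the norm used in the dead zone, and the time window in the bound on the control must be shortened. Both corrections are used tacitly in the original proof.
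\end{abstract}

\section{Introduction}

Adaptive control under bounded disturbances need not identify the plant. It is enough to find a model that the measurements eventually stop contradicting. This principle underlies Yakubovich's method of recurrent objective inequalities \cite{bonyak92}. Sokolov combined it with set-membership estimation and obtained nearly optimal controllers by selecting the unfalsified model with the best guaranteed performance \cite{sok85,sok01b}. For plants with unmodelled dynamics, that performance is computed by the $\ell_1$ theory of robust control \cite{kp91,kham97,sok01a}. The selection is a linear-fractional program for plants with output uncertainty \cite{sok21a}, and plants with both output and input uncertainty are treated in \cite{sok21b,sok22}. A related framework of Ho, Le, Doyle, and Yue \cite{ho21} bounds the number of control mistakes for compactly parametrized model classes.

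The subject of this paper is the main result of \cite{sok22}, its Theorem~2. The proof given there first shows that the estimates stop changing. It then represents the residual of the final model by perturbation operators, using \cite[Lemma~1]{sok01a}, and regards the trajectory as that of an auxiliary plant under its optimal controller. Finally it applies a robust performance theorem, which is deduced from \cite[Proposition~3]{kham97} and \cite[Theorems~6 and~7]{sok01a}. We know of no shorter earlier proof.

The contributions of the paper are the following.
\begin{enumerate}
\item
We prove the theorem, corrected as in item 2, without the operator representation, the auxiliary plant, or any robust performance theorem. Once updates and cuttings have ceased, the dead zone test itself bounds the next output by a convex combination of the desired bound and the largest recent output. One argument covers both statements of the theorem. As in \cite{sok22}, finiteness of the number of cuttings is a hypothesis.

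\item
Read literally, the theorem in \cite{sok22} is false, for two reasons. Its constant $2+\|G^\xi\|$ suits a dead zone scaled by a sum of maximum norms, whereas the algorithm is stated with the Euclidean norm. We prove the theorem with the printed constants for the first scale and with adjusted constants for the second. Also, the hypothesis of its second statement is printed with a longer time window than its proof uses. We take the shorter one.
\end{enumerate}

The algorithm and the theorem are Sokolov's. So are the ideas of the first two steps of the proof, a comparison vector and a packing argument, which we only condense. The scalar inequality in the third step is of discrete Halanay type \cite{liz03}, and proving boundedness before passing to upper limits is a standard small gain device \cite{jtp94}. No result of these papers is assumed in the proof.

Section~\ref{ps} states the problem. Section~\ref{main} contains the controller, the theorem, and its proof. The two counterexamples are in Section~\ref{ex}, and Section~\ref{con} is a conclusion.

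\textit{Notation:}

\noindent
$|\psi|$ -- the Euclidean norm of a vector $\psi$.\\
$|x_s^t|=\max_{s\le k\le t}|x_k|$ for a real sequence $x$.\\
$\|G\|=\sum_{k\ge0}|g_k|$ for $G(\lambda)=\sum_{k\ge0}g_k\lambda^k$.

\section{Problem statement}
\label{ps}

\subsection{System description}

The plant has output $y$, control $u$, and total disturbance $v$:
\begin{equation}
\label{plant}
y_{t+1}=\varphi_t^T\xi+v_{t+1},\quad t=0,1,\ldots,
\end{equation}
\begin{align*}
\varphi_t&=(-y_t,\ldots,-y_{t-n+1},u_t,\ldots,u_{t-m+1})^T,\\
\xi&=(a_1,\ldots,a_n,b_1,\ldots,b_m)^T.
\end{align*}
The outputs $y_{1-n},\ldots,y_0$ are arbitrary. Earlier outputs, and controls at negative times, are zero. The controller $\varphi_t^T\xi=0$, which gives $y_{t+1}=v_{t+1}$, has the transfer function
\[
G^\xi(\lambda)=\frac{a_1+a_2\lambda+\cdots+a_n\lambda^{n-1}}{b_1+b_2\lambda+\cdots+b_m\lambda^{m-1}}.
\]

\textbf{Assumption A1.} The vector $\xi$ lies in a known compact polytope $\Xi$. For every vector in $\Xi$, the denominator above has no zeros in $|\lambda|\le1$. In particular, $b_1\ne0$.

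\textbf{Assumption A2.} For some $\delta^w,\delta^y,\delta^u\ge0$ and all $t\ge0$,
\begin{equation}
\label{v}
|v_{t+1}|\le\delta^w+\delta^y|y_{t+1-\mu}^t|+\delta^u|u_{t+1-\mu}^t|,
\end{equation}
where the memory $\mu\ge1$ is known. The bounded disturbance and coprime factor perturbations of \cite{sok22} satisfy (\ref{v}) by their definition.

\textbf{Assumption A3.} The controller does not know $\theta=(\xi^T,\delta^w,\delta^y,\delta^u)^T$.

\textbf{Assumption A4.} A number $\bar\delta<1$ with $\delta^y+\delta^u\|G^\xi\|\le\bar\delta$ is known.

Put $G_u=\sup_{\hat\xi\in\Xi}\|G^{\hat\xi}\|$. It is finite by Cauchy's estimates, since by compactness the $G^{\hat\xi}$ are uniformly bounded on a disk of radius greater than one.

\subsection{Problem formulation}

The goal is to keep $\limsup_{t\to\infty}|y_t|$, up to a small error, below
\begin{equation}
\label{J}
J(\theta)=\frac{\delta^w}{1-\delta^y-\delta^u\|G^\xi\|}.
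\end{equation}
This target is chosen because it is the limit, as $\mu\to\infty$, of the worst-case steady-state output under the optimal controller for the known plant \cite[Theorem~1]{sok22}. Only the formula (\ref{J}) is used below.

\section{Adaptive optimal stabilization}
\label{main}

We recall the controller of \cite{sok22}. For $\hat\zeta=(\hat\xi^T,\hat\delta^w,\hat\delta)^T$, a vector of dimension $d=n+m+2$, let
\[
I(\hat\zeta)=\frac{\hat\delta^w}{1-\hat\delta}.
\]
The controller keeps a polyhedron $Z_t$ and an estimate $\zeta_t=(\xi_t^T,\delta^w_t,\delta_t)^T$. Initially
\[
Z_0=\Xi\times[0,\infty)\times[0,\bar\delta],\quad \zeta_0=(\xi_0^T,0,0)^T,\quad \xi_0\in\Xi.
\]
Fix an integer $\bar\mu\ge2\mu$ and a dead zone parameter $\varepsilon>0$.

The control $u_t$ is found from $\varphi_t^T\xi_t=0$. If this value violates
\begin{equation}
\label{cut}
|u_t|\le\|G^{\xi_t}\|\,|y_{t+\mu-\bar\mu}^t|,
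\end{equation}
it is replaced by the nearest value satisfying (\ref{cut}). Such a replacement is called a \emph{cutting}.

When $y_{t+1}$ has been measured, put
\[
p_{t+1}=|y_{t+1-\bar\mu}^t|,\quad \eta_{t+1}=\sign(y_{t+1}-\varphi_t^T\xi_t),
\]
\[
f_t(\hat\zeta)=\eta_{t+1}(y_{t+1}-\varphi_t^T\hat\xi)-\hat\delta^w-\hat\delta p_{t+1}.
\]
The function $f_t$ is affine with gradient $-\psi_{t+1}$, where $\psi_{t+1}=(\eta_{t+1}\varphi_t^T,1,p_{t+1})^T$. Let $s_{t+1}$ be the scale of the dead zone, specified below. Both $Z_t$ and $\zeta_t$ are left unchanged if $f_t(\zeta_t)\le\varepsilon s_{t+1}$, that is, if
\begin{equation}
\label{test}
|y_{t+1}-\varphi_t^T\xi_t|\le\delta^w_t+\delta_tp_{t+1}+\varepsilon s_{t+1}.
\end{equation}
Otherwise an \emph{update} is made:
\begin{equation}
\label{upd}
Z_{t+1}=Z_t\cap\{f_t\le0\},\quad \zeta_{t+1}\in\argmin_{\hat\zeta\in Z_{t+1}}I(\hat\zeta).
\end{equation}
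A minimizer exists, because a large $\hat\delta^w$ satisfies all the constraints and $I$ has compact sublevel sets in $Z_0$. Ties are broken arbitrarily. Thus $\zeta_t$ minimizes $I$ over $Z_t$ for every $t\ge0$.

We allow any scale with two properties. First, no entry of $\psi_{t+1}$ exceeds $s_{t+1}$ in modulus. Second, for some positive nondecreasing function $c$ and all $r,h\ge0$,
\begin{equation}
\label{scale}
\begin{gathered}
s_{t+1}\le1+c(h)\,r\quad\text{whenever}\\
|y_{t-n+1}^t|\le r,\quad p_{t+1}\le r,\quad |u_{t-m+1}^t|\le hr.
\end{gathered}
\end{equation}
Both properties are immediate in the following cases:
\begin{itemize}
\item[(a)] $s_{t+1}=|y_{t-n+1}^t|+|u_{t-m+1}^t|+1+p_{t+1}$, or $s_{t+1}$ is the maximum norm of $\psi_{t+1}$, and $c(h)=2+h$;
\item[(b)] $s_{t+1}=|\psi_{t+1}|$ and $c(h)=\sqrt{1+n+mh^2}$.
\end{itemize}

If the estimates have a final value $\zeta_\infty=(\xi_\infty^T,\delta^w_\infty,\delta_\infty)^T$, write $c_\infty=c(\|G^{\xi_\infty}\|)$ and
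\[
\zeta_\infty^\varepsilon=(\xi_\infty^T,\ \delta^w_\infty+\varepsilon,\ \delta_\infty+\varepsilon c_\infty)^T,
\]
\[
K_{\zeta_\infty}=\frac{1+\delta^w_\infty c_\infty}{(1-\delta_\infty-\varepsilon c_\infty)^2}.
\]
In case (a), these quantities and the range of $\varepsilon$ below are exactly those of \cite{sok22}.

\begin{theorem}[Theorem 2 of \cite{sok22}, corrected]
\label{thm}
Let the plant (\ref{plant}) satisfy \textbf{A1}--\textbf{A4} and be controlled as above, with
\begin{equation}
\label{eps}
0<\varepsilon<(1-\bar\delta)/c(G_u).
\end{equation}
Suppose that only finitely many cuttings occur.

1) If $\delta^y+\delta^uG_u\le\bar\delta$, then $Z_t$ and $\zeta_t$ are eventually constant, and
\begin{align*}
\limsup_{t\to\infty}|y_t|&\le I(\zeta_\infty^\varepsilon)<I(\zeta_\infty)+K_{\zeta_\infty}\varepsilon\\
&\le\frac{\delta^w}{1-\delta^y-\delta^u\max_t\|G^{\xi_t}\|}+K_{\zeta_\infty}\varepsilon\\
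&\le\frac{\delta^w}{1-\delta^y-\delta^uG_u}+K_{\zeta_\infty}\varepsilon.
\end{align*}

2) If for all $t\ge0$
\begin{equation}
\label{ub}
|u_t|\le\|G^\xi\|\,|y_{t+\mu-\bar\mu}^t|,
\end{equation}
then $Z_t$ and $\zeta_t$ are eventually constant, $I(\zeta_\infty)\le J(\theta)$, and
\[
\limsup_{t\to\infty}|y_t|\le I(\zeta_\infty^\varepsilon)<J(\theta)+K_{\zeta_\infty}\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $g=\sup_t\|G^{\xi_t}\|\le G_u$ for statement 1 and $g=\|G^\xi\|$ for statement 2. In both cases $|u_k|\le g|y_{k+\mu-\bar\mu}^k|$ for all $k$, and
\[
\bar\zeta=(\xi^T,\ \delta^w,\ \delta^y+\delta^ug)^T\in Z_0.
\]

\emph{Step 1: $\bar\zeta$ is never removed.}
The bound on $u_k$ gives $|u_{t+1-\mu}^t|\le gp_{t+1}$, so by (\ref{v})
\[
f_t(\bar\zeta)\le|v_{t+1}|-\delta^w-(\delta^y+\delta^ug)p_{t+1}\le0.
\]
Hence $\bar\zeta\in Z_t$ for all $t$, and
\begin{equation}
\label{I}
\delta^w_t\le I(\zeta_t)\le I(\bar\zeta)=\frac{\delta^w}{1-\delta^y-\delta^ug}.
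\end{equation}

\emph{Step 2: every update removes a cube.}
By (\ref{I}), all estimates lie in $\Xi\times[0,I(\bar\zeta)]\times[0,\bar\delta]$. Cover this set by finitely many coordinate cubes of side $\varepsilon/d$. On each cube, $f_t$ varies by at most $\varepsilon s_{t+1}$. At an update $f_t(\zeta_t)>\varepsilon s_{t+1}$, so $f_t>0$ on a whole cube containing $\zeta_t$. By (\ref{upd}), no later estimate lies in that cube. There are therefore no more updates than cubes.

\emph{Step 3: the output.}
Put
\[
r_t=|y_{t-n-m-\bar\mu}^t|,\quad \rho=\delta_\infty+\varepsilon c_\infty,\quad B=I(\zeta_\infty^\varepsilon).
\]
Then $0<\rho<1$ by (\ref{eps}), and $(1-\rho)B=\delta^w_\infty+\varepsilon$. Let $t$ be large. The last $m$ controls satisfy (\ref{cut}) with $\xi_\infty$, so $|u_{t-m+1}^t|\le\|G^{\xi_\infty}\|r_t$, and $s_{t+1}\le1+c_\infty r_t$ by (\ref{scale}). There is no cutting, so $\varphi_t^T\xi_t=0$. There is no update, so (\ref{test}) yields
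\begin{equation}
\label{key}
|y_{t+1}|\le(1-\rho)B+\rho\,r_t.
\end{equation}
Thus $\max(B,r_t)$ is eventually nonincreasing, and $L=\limsup|y_t|=\limsup r_t$ is finite. Now (\ref{key}) gives $L\le(1-\rho)B+\rho L$, that is, $L\le B$.

Finally, $(1-\rho)I(\zeta_\infty)=\delta^w_\infty-\varepsilon c_\infty I(\zeta_\infty)\le\delta^w_\infty$, whence
\[
B-I(\zeta_\infty)=\varepsilon\,\frac{1+c_\infty I(\zeta_\infty)}{1-\rho}
<\varepsilon\,\frac{1+c_\infty\delta^w_\infty}{(1-\rho)^2}.
\]
The right side is $K_{\zeta_\infty}\varepsilon$. Together with (\ref{I}), this proves both statements.
\end{proof}

\textit{Remark 1.}
Steps 1 and 2 use neither the upper bound in (\ref{eps}) nor the finiteness of the number of cuttings. In Step 3 the length of the window defining $r_t$ does not affect the result, so we could take it long enough to cover every term. The proof in \cite{sok22} bounds those terms through $p_{t+1}$, which tacitly requires $n\le\bar\mu$ and $m\le\mu$. Neither condition is needed here.

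\textit{Remark 2.}
The algorithm in \cite{sok22} is stated with the Euclidean scale (b), and its proof bounds $|\psi_{t+1}|$ by the sum in (a). This bound fails in general, and Example~1 shows that the theorem fails with it. For $n\le3$ and $m=1$ we have $\sqrt{1+n+mh^2}\le2+h$, so Theorem~\ref{thm} then gives the printed constants for the Euclidean scale too.

\textit{Remark 3.}
In place of (\ref{ub}), the statement in \cite{sok22} has
\begin{equation}
\label{printed}
|u_t|\le\|G^\xi\|\,|y_{t+1-\bar\mu}^t|.
\end{equation}
This appears to be a misprint, since (\ref{ub}) is the inequality introduced in Section~IV of that paper, needed in its proof, and checked in its simulations. The two agree for $\mu=1$. Example~2 shows that (\ref{printed}) is insufficient for $\mu=2$. Alternatively, one can keep (\ref{printed}) and lengthen the windows of $p_{t+1}$ and $r_t$ by $\mu-1$. Then $|u_{t+1-\mu}^t|\le gp_{t+1}$ still holds, and the rest of the proof is unchanged.

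\section{Examples}
\label{ex}

Both examples use the plants
\[
y_{t+1}=\alpha y_t+u_t+v_{t+1},
\]
written in the form (\ref{plant}) with $m=1$ and $\xi=(-\alpha,0,\ldots,0,1)^T$. The set $\Xi$ is given by an interval of values $\alpha\ge0$. Here $\|G^\xi\|=\alpha$ and $u_t=-\alpha_ty_t$, so there are no cuttings.

\textit{Example 1 (Euclidean scale with the constant $2+h$).}
Take $n=64$, $\mu=1$, $\bar\mu=2$, the interval $[0,1]$, $\alpha=1$, and $\alpha_0=0$. Let $v_t\equiv1$, $\delta^w=1$, $\delta^y=\delta^u=0$, and $\bar\delta=1/5$. The value $\varepsilon=1/4$ is less than $(1-\bar\delta)/(2+G_u)=4/15$.

Start from $y_k=k+127$ for $-63\le k\le0$. Until the first update, $u_t=0$ and $y_{t+1}=t+128$. The last $64$ outputs are all at least $t+64$, so
\[
\varepsilon|\psi_{t+1}|\ge\tfrac14\cdot8\,(t+64)\ge y_{t+1}.
\]
By (\ref{test}), no update ever occurs. The printed hypotheses of both statements hold, yet $y_t\to\infty$.

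\textit{Example 2 (the window in (\ref{printed})).}
Take $n=4$, $\mu=2$, $\bar\mu=4$, the interval $[1/2,2]$, $\alpha=1/2$, and $\alpha_0=2$. Let $\delta^w=\delta^y=0$, $\delta^u=1$, and $\bar\delta=1/2$, so that $J(\theta)=0$. Use any of the scales in (a) or (b) and $\varepsilon=1/10$, which satisfies (\ref{eps}). Start from $(y_{-3},\ldots,y_0)=(32,0,0,8)$, and let $v_1=-\frac58u_0$, $v_2=-u_0$, and $v_t=0$ for $t\ge3$. This disturbance satisfies (\ref{v}).

We get $u_0=-16$ and $y_1=-2$. Since $s_1\ge32$, there is no update. Next $u_1=4$, $y_2=19$, and $p_2=8$. Since $s_2\le21$, an update occurs and imposes
\[
\hat\delta^w+8\hat\delta\ge15+2\hat\alpha.
\]
On $Z_2$ we therefore have $I\ge(16-8\hat\delta)/(1-\hat\delta)\ge16$, and the unique minimizer is $(\hat\alpha,\hat\delta^w,\hat\delta)=(1/2,16,0)$. Then $u_2=-19/2$, $y_t=u_t=0$ for $t\ge3$, and there are no further updates. Inequality (\ref{printed}) holds for all $t$, with equality at $t=0,1,2$. Nevertheless $I(\zeta_\infty)=16>J(\theta)$.

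\section{Conclusion}
\label{con}

With the dead zone constant and one time window corrected, Sokolov's theorem follows from three elementary facts. A comparison vector survives every update, every update removes one of finitely many cubes, and the dead zone test eventually becomes the scalar inequality (\ref{key}). The $\ell_1$ theory of robust performance explains why $J(\theta)$ is the right target, but the proof does not need it. The finiteness of the number of cuttings and, in the second statement, the bound (\ref{ub}) remain hypotheses on the trajectory.

\begin{thebibliography}{99}

\bibitem{bonyak92}
V.~A. Bondarko and V.~A. Yakubovich, ``The method of recursive aim inequalities in adaptive control theory,'' \emph{Int. J. Adaptive Control Signal Process.}, vol.~6, 1992.

\bibitem{sok85}
V.~F. Sokolov, ``Adaptive suboptimal control of a linear system with bounded disturbances,'' \emph{Systems Control Lett.}, vol.~6, 1985.

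\bibitem{sok01b}
V.~F. Sokolov, ``Adaptive $\ell_1$ robust control for SISO system,'' \emph{Systems Control Lett.}, vol.~42, 2001.

\bibitem{kp91}
M.~Khammash and J.~B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~36, 1991.

\bibitem{kham97}
M.~Khammash, ``Robust performance: unknown disturbances and known fixed inputs,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.

\bibitem{sok01a}
V.~F. Sokolov, ``$\ell_1$ robust performance of discrete-time systems with structured uncertainty,'' \emph{Systems Control Lett.}, vol.~42, 2001.

\bibitem{sok21a}
V.~F. Sokolov, ``Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty,'' \emph{Avtomat. i Telemekh.}, no.~8, pp.~108--128, 2021.

\bibitem{sok21b}
V.~F. Sokolov, ``Adaptive optimal stabilization of a discrete-time minimum-phase plant under output and input uncertainties,'' \emph{Trudy Inst. Mat. i Mekh. UrO RAN}, vol.~27, no.~3, pp.~180--193, 2021.

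\bibitem{sok22}
V.~F. Sokolov, ``Adaptive optimal $\ell_\infty$-induced robust stabilization of minimum phase SISO plant under bounded disturbance and coprime factor perturbations,'' arXiv:2207.14028, 2022.

\bibitem{ho21}
D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021; extended version arXiv:2103.11055.

\bibitem{liz03}
E.~Liz, A.~Ivanov, and J.~B. Ferreiro, ``Discrete Halanay-type inequalities and applications,'' \emph{Nonlinear Anal.}, vol.~55, 2003.

\bibitem{jtp94}
Z.-P. Jiang, A.~R. Teel, and L.~Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Systems}, vol.~7, 1994.

\end{thebibliography}

\end{document}
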